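# Super-Convergence at the Silver Rate from a Spectral Gap Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cyclical learning rate with one large step per period is known to reach accuracy $\varepsilon$ in $O(\kappa_+\kappa_-\log\kappa\,\log\varepsilon^{-1})$ gradient steps when the Hessian eigenvalues form two clusters with condition numbers $\kappa_\pm$. For nonquadratic objectives, that guarantee needs a fixed subspace on which the Hessian is almost block diagonal. We remove this assumption and improve the rate polynomially. If the eigenvalues lie in the two clusters at every point, with no restriction on the eigenvectors, then plain gradient descent with a predetermined periodic schedule needs $O((\kappa_+\kappa_-)^{0.787}\log\kappa\,\log\varepsilon^{-1})$ steps. The exponent can be taken arbitrarily close to $\log_{1+\sqrt2}2$, which is optimal for such schedules. The result extends to any number of clusters. The key ingredient is a geometric warm-up and cool-down that crosses the spectral gap while exactly preserving an inequality of the proximal point method.

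**Index Terms:** Gradient methods, cyclical learning rates, spectral gap, silver stepsizes.

## I. Introduction

Let $f:\mathbb R^p\to\mathbb R$ be $L$-smooth and $\mu$-strongly convex, with minimizer $x_\star$ and condition number $\kappa=L/\mu$. We study the iterations

$$x_{t+1}=x_t-\eta_t\nabla f(x_t),\tag{1}$$

where the learning rates are chosen in advance. A constant rate takes order $\kappa\log\varepsilon^{-1}$ steps to shrink the error by a factor $\varepsilon$.

Motivated by the experiments of Smith and Topin [2], Oymak [1] showed that a periodic schedule does much better when the Hessian spectrum has two clusters. His bound is $O(\kappa_+\kappa_-\log\kappa\,\log\varepsilon^{-1})$, where $\kappa_\pm$ are the condition numbers of the clusters. Beyond least squares, he requires one subspace that separates the clusters at all points, and an off-diagonal Hessian block of norm at most $\min(1,\kappa_-/T)\mu/4$, where $T$ is the period. He asked whether this *cross-smoothness* condition can be relaxed, and whether richer schedules can handle richer spectra.

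Later work followed two lines. The first exploits clusters under additional structure. For quadratics, polynomial constructions give square-root rates [3], [5], [6], but the guarantee of [3] for nonquadratic functions is only local. Kelner et al. [4] treat sums of $k$ functions acting on fixed orthogonal subspaces, so that the cross-smoothness is zero. Per factor of $\log\varepsilon^{-1}$, they need $O(\prod_i\kappa_i\cdot\log^{k-1}\kappa)$ steps of (1), or $O(\prod_i\sqrt{\kappa_i}\cdot\log^{k-1}\kappa)$ steps of a method with momentum.

The second line makes no assumption on the spectrum. The silver schedule of Altschuler and Parrilo [7] needs $O(\kappa^\alpha\log\varepsilon^{-1})$ steps, where

$$\rho=1+\sqrt2,\qquad \alpha=\log_\rho2\approx0.7864 .$$

Recursive rules for composing such schedules appear in [8], [9]. The exponent $\alpha$ is now known to be optimal for (1) [10], [11]. In particular, square-root rates are impossible for (1) on nonquadratic functions.

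We obtain the silver exponent inside each cluster and a logarithmic cost for the gap, assuming only where the eigenvalues lie.

**Definition 1 (Bimodal spectrum).** Let $0<\mu\le\ell\le m\le L$. A function $f\in C^2(\mathbb R^p)$ is *bimodal* if, for every $x$, all eigenvalues of $\nabla^2f(x)$ lie in $[\mu,\ell]\cup[m,L]$. We write

$$\kappa_-=\ell/\mu,\qquad\kappa_+=L/m,\qquad\Gamma=m/\ell,\qquad\text{so that }\kappa=\kappa_+\kappa_-\Gamma .$$

**Definition 2 (Schedule).** A *block* $B$ is a finite list of positive learning rates. Its *length* is their sum, $\#B$ is their number, and $B^j$ denotes $j$ copies of $B$. We use two operations.

- The *doubling* of a block $B$ of length $A$ is $\mathsf J(B)=(B,\,A/\rho,\,B)$. It has length $\rho A$.
- A *ramp* over a block $b$ is
$$\mathsf R(b)=(b^M,\,H_0,\,b^{N+1},\,H_1,\,b^{N+1},\dots,H_{2n},\,b^{N+1}),\qquad H_i=H_0(1+\gamma)^{\min(i,\,2n-i)}.$$

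One period of our schedule is $\mathsf J^{j_-}(\mathsf R(\mathsf J^{j_+}(1/L)))$. For small $\Gamma$, the ramp is replaced by plain repetition. The parameters are fixed in Sections III-D and III-E and depend only on $\mu,\ell,m,L$.

**Theorem 1 (Two clusters).** *There is an absolute constant $C$ such that the schedule of Definition 2 has period*

$$T\le C\,(\kappa_+\kappa_-)^{\alpha}\,\log(2\Gamma)\,\log\big(2\min\{\Gamma,\kappa_-\}\big).\tag{2}$$

*For every bimodal $f$, in every dimension and from every $x_0$, the iterates satisfy*

$$\|x_t-x_\star\|\le2^{-t/T}\|x_0-x_\star\|\qquad\text{whenever }T\text{ divides }t.$$

**Interpretation.** The table lists guarantees for (1) on nonquadratic functions, up to constants.

| | Assumption | Steps per factor of $\log\varepsilon^{-1}$ |
|---|---|---|
| [1] | fixed subspace, small cross-smoothness | $\kappa_+\kappa_-\log\kappa$ |
| [4] | fixed subspace, zero cross-smoothness | $\kappa_+\kappa_-\log\kappa$ |
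| [7] | smoothness and strong convexity | $(\kappa_+\kappa_-\Gamma)^\alpha$ |
| Theorem 1 | eigenvalues in two clusters | $(\kappa_+\kappa_-)^\alpha\log(2\Gamma)\log(2\min\{\Gamma,\kappa_-\})$ |

Up to constants, (2) is never worse than any other row. It improves on the first two rows by a factor of at least $(\kappa_+\kappa_-)^{1-\alpha}/\log(2\kappa_-)$. It improves on the third by at least $\Gamma^\alpha/\log^2(2\Gamma)$.

**Bimodal Hessian.** Suppose the Hessian is at least $m$ on a fixed subspace and at most $\ell$ on its orthogonal complement, as in [1]. The Courant–Fischer theorem then gives Definition 1, whatever the cross-smoothness is. Definition 1 also allows the separating subspace to vary with $x$.

A simple example is $f(x)=h(x)+\frac12x^\top Px$, where $\mu I\preceq\nabla^2h\preceq\ell I$ and $P$ has spectrum in $\{0\}\cup[m,L-\ell]$. Its cross-smoothness can be of order $\ell$, so it is covered by neither [1] nor [4].

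## II. Extension to Many Clusters and Lower Bounds

The two operations can be alternated once for each gap.

**Theorem 2 (Many clusters).** *Let $0<\mu_1\le L_1\le\mu_2\le\dots\le\mu_k\le L_k$, and put $\kappa_i=L_i/\mu_i$ and $\Gamma_i=\mu_{i+1}/L_i$. There is a schedule, depending only on these numbers, with period*

$$T\le C^k\prod_{i=1}^k\kappa_i^\alpha\prod_{i=1}^{k-1}\log^2(2\Gamma_i),$$

*where $C$ is absolute. Each period at least halves $\|x_t-x_\star\|$ for every $f\in C^2(\mathbb R^p)$ whose Hessian eigenvalues lie in $\bigcup_i[\mu_i,L_i]$ at all points.*

Known lower bounds limit how far Theorem 1 can be improved.

**Proposition 1.** *Let $\kappa_\pm\ge2$. If a block of $T$ steps halves the distance to the minimizer for all bimodal functions, dimensions and starting points, then*

$$T\ge c\max\big\{\kappa_+^\alpha,\ \kappa_-^\alpha,\ \sqrt{\kappa_+\kappa_-}\,\log(2\Gamma)\big\}$$

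*for an absolute constant $c>0$.*

**Interpretation.** Neither exponent in (2) can be lowered, and the factor $\log(2\Gamma)$ is necessary. The bound (2) is sharp up to a constant whenever two of $\kappa_+,\kappa_-,\Gamma$ are bounded. We do not prove a lower bound of the full product form. Compared with the plain gradient schedule of [4], Theorem 2 has smaller exponents and needs no separability, but its gap logarithms are squared.

## III. Proofs

The plan is to maintain one inequality while the blocks grow. Doubling preserves it for all convex functions. A ramp preserves it when the spectrum has a gap. The inequality is an equality for linear functions, so all errors in a ramp must be charged to actual decreases of the gradient norm.

Throughout, $K=2^{22}$, and $C,c$ denote positive absolute constants that may change between occurrences. For a base point $x$, let

$$\phi_x(s)=f(x+s)-f(x)-\langle\nabla f(x),s\rangle,$$

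and let $\phi_x^*$ be its convex conjugate. Both functions are convex, nonnegative and zero at the origin. Jensen's inequality therefore holds for them with nonnegative weights of sum *at most* one. Also,

$$\phi_x(s)+\phi_x^*(\nabla\phi_x(s))=\langle\nabla\phi_x(s),s\rangle .$$

### A. Consequences of a spectral gap

In Sections III-A, III-C and III-D, we assume only that $f\in C^2$ is strongly convex and that no Hessian of $f$ has an eigenvalue in $(\ell,m)$.

**Lemma 1.** *If $\ell<m$, then for all $x,s$, the vector $y=\nabla\phi_x(s)$ satisfies*

$$\langle y,s\rangle\le\ell\|s\|^2+\|y\|^2/m.\tag{3}$$

*Proof.* The Jacobian of $F(x)=\nabla f(x)-\frac{\ell+m}2x$ is invertible everywhere, with inverse of norm at most $2/(m-\ell)$. Hadamard's theorem [13, Thm. 5.3.10] states that a $C^1$ map of $\mathbb R^p$ with uniformly bounded inverse Jacobian is a bijection. Thus $F^{-1}$ exists and is $2/(m-\ell)$-Lipschitz, which gives

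$$\Big\|y-\frac{\ell+m}2s\Big\|\ge\frac{m-\ell}2\|s\|.$$

Squaring yields $(\ell+m)\langle y,s\rangle\le\|y\|^2+\ell m\|s\|^2$. ∎

The next lemma says that a vector cannot be both a low-curvature displacement and a high-curvature change of gradient.

**Lemma 2.** *Let $K/m\le a\le1/(K\ell)$ and $\phi=\phi_x$. For all $w,e\in\mathbb R^p$,*

$$\|w\|^2\le64\ell\,\phi^*(w)+\frac{16}{a\sqrt K}\,\phi\big(a(w+e)\big)+5\|e\|^2.\tag{4}$$

*Proof.* For $\lambda>0$, define

$$\psi(\lambda)=\max_u\Big\{\langle w,u\rangle-\phi(u)-\frac{\|u\|^2}{2\lambda}\Big\}.$$

The unique maximizer $u$ satisfies $w=y+u/\lambda$ with $y=\nabla\phi(u)$. Since $\langle y,u\rangle\ge0$, we have $\|y\|\le\|w\|$ and $\|u\|\le\lambda\|w\|$. The envelope theorem gives $\psi'(\lambda)=\|u\|^2/(2\lambda^2)$. By (3),

$$\Big(\frac{\psi(\lambda)}\lambda\Big)'=\frac{\phi(u)-\langle y,u\rangle}{\lambda^2}\ge-\Big(\ell+\frac1{m\lambda^2}\Big)\|w\|^2 .$$

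Integrating from $a$ to $1/(16\ell)$ and using $\psi\le\phi^*(w)$, we obtain

$$\psi(a)/a\le16\ell\,\phi^*(w)+\tfrac18\|w\|^2.\tag{5}$$

For a lower bound, put $s=a(w+e)$ and $\omega=\sqrt K/a$. Now let $u$ minimize $\phi(u)+\frac\omega2\|u-s\|^2$. Then

$$\nabla\phi(u)=\omega(s-u),\qquad\|u\|\le\|s\|,\qquad\|u-s\|^2\le2\phi(s)/\omega .$$

Using (3), $\omega/m\le1/\sqrt K$ and $\ell a\le1/K$, we get

$$\phi(u)\le\ell\|s\|^2+\frac{2\omega}m\phi(s)\le\frac a8\big(\|w\|^2+\|e\|^2\big)+\frac{2\phi(s)}{\sqrt K}.$$

Moreover, $\|u-aw\|^2/(2a)\le2\phi(s)/\sqrt K+a\|e\|^2$. Hence

$$\frac{\psi(a)}a\ge\frac{\|w\|^2}2-\frac{\phi(u)}a-\frac{\|u-aw\|^2}{2a^2}\ge\frac38\|w\|^2-\frac98\|e\|^2-\frac{4\phi(s)}{a\sqrt K}.$$

Together with (5), this proves (4). ∎

### B. Proximal blocks

Write $Bx$ for the result of running the block $B$ from $x$. We use a standard potential for gradient methods (see, e.g., [12]):

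$$\Phi_u(t,x)=t\big(f(x)-f(u)\big)+\frac{t^2}2\|\nabla f(x)\|^2+\frac12\|x-u\|^2 .$$

**Definition 3.** A block $B$ of length $A$ is *$\nu$-proximal* if, for all $x$ and $u$,

$$\Phi_u(A,Bx)\le\tfrac12\|x-u\|^2+\nu\|x-x_\star\|^2.\tag{6}$$

It is *proximal* if this holds with $\nu=0$.

An exact proximal step with parameter $A$ satisfies (6) with $\nu=0$. Definition 3 is a version of the primitive schedules of [8] and the s-composable schedules of [9] in which the smoothness constant does not appear.

For any $H>0$ and $g=\nabla f(x)$, convexity gives

$$\tfrac12\|x-Hg-u\|^2\le\tfrac12\|x-u\|^2-H\big(f(x)-f(u)\big)+\tfrac{H^2}2\|g\|^2.\tag{7}$$

**Lemma 3.** *If $f$ is $L$-smooth, the single step $1/L$ is proximal. Let $B$ be any proximal block of length $a$. Let $x'=Bx$, let $g,g'$ be the gradients at $x,x'$, and put*

$$\delta=\|g\|^2-\|g'\|^2,\qquad v=\frac{x-x'}a,\qquad r=x-x'-ag',\qquad E=\tfrac12\|r\|^2+a\langle r,g'\rangle .$$

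*Then $E=\Phi_{x'}(0,x)-\Phi_{x'}(a,x')\ge0$, and for all $s,u$ and $t\ge0$,*

$$\langle r,s\rangle\le a\,\phi_{x'}(s)+E,\tag{8}$$

$$\phi_x(-av)+\tfrac a2\|g-v\|^2\le\tfrac a2\delta,\tag{9}$$

$$\Phi_u(t,x)-\Phi_u(t+a,x')\ge\tfrac{t^2}2\delta.\tag{10}$$

*In particular, $\delta\ge0$, and concatenations of proximal blocks are proximal.*

*Proof.* For $x'=x-g/L$, the standard inequality for smooth convex functions gives

$$f(x)-f(x')\ge\langle g',x-x'\rangle+\tfrac1{2L}\|g-g'\|^2=\tfrac1{2L}\big(\|g\|^2+\|g'\|^2\big).$$

Inserting this into (7) proves the first claim.

For a general proximal block, $E=\frac{a^2}2(\|v\|^2-\|g'\|^2)$, which is the stated difference of potentials. Expanding (6) at $u=x'+s$ gives (8). Taking $s=0$ gives $E\ge0$. Next, (6) at $u=x$ gives

$$f(x)-f(x')\ge\tfrac a2\big(\|v\|^2+\|g'\|^2\big)\ge a\|g'\|^2.$$

The first of these bounds, inserted into $\phi_x(-av)=f(x')-f(x)+a\langle g,v\rangle$, proves (9). Finally, by (6), the left side of (10) is at least $t\big(f(x)-f(x')-a\|g'\|^2\big)+\frac{t^2}2\delta$. The second bound now proves (10). ∎

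The following is the silver recursion of [7]–[9], adapted to Definition 3 and with errors tracked.

**Lemma 4.** *If $B$ is $\nu$-proximal with $\nu\le1/4$, then $\mathsf J(B)$ is $13\nu$-proximal.*

*Proof.* Let $A$ be the length of $B$ and let $H=A/\rho$. Put $x_1=Bx$, $z=x_1-Hg_1$ and $x_2=Bz$, where $g_i=\nabla f(x_i)$. Also put

$$\Delta=f(x_1)-f(x_2),\qquad e_1=\nu\|x-x_\star\|^2,\qquad e_2=\nu\|z-x_\star\|^2 .$$

Apply (6) to the second copy of $B$ at $u=x_1$ and at $u=x_2$, using (7) in the latter case:

$$-A\Delta+\tfrac{A^2}2\|g_2\|^2+\tfrac12\|x_1-x_2\|^2\le\tfrac{H^2}2\|g_1\|^2+e_2,$$

$$\tfrac{A^2}2\|g_2\|^2\le\tfrac12\|x_1-x_2\|^2-H\Delta+\tfrac{H^2}2\|g_1\|^2+e_2 .$$

Their sum is

$$(A-H)\Delta\ge A^2\|g_2\|^2-H^2\|g_1\|^2-2e_2.\tag{11}$$

For arbitrary $u$, add (6) for both copies of $B$ and (7) for the middle step:

$$\rho A\big(f(x_2)-f(u)\big)+(A+H)\Delta+\tfrac{A^2-H^2}2\|g_1\|^2+\tfrac{A^2}2\|g_2\|^2+\tfrac12\|x_2-u\|^2\le\tfrac12\|x-u\|^2+e_1+e_2 .$$

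We have $A+H=\rho(A-H)$, $(A^2-H^2)/2=\rho H^2$ and $1+2\rho=\rho^2$. Substituting (11) therefore gives

$$\Phi_u(\rho A,x_2)\le\tfrac12\|x-u\|^2+e_1+\rho^2e_2 .$$

It remains to bound $e_2$. By Cauchy–Schwarz and (6) at $u=x_\star$,

$$\|z-x_\star\|^2\le(1+\rho^{-2})\big(\|x_1-x_\star\|^2+A^2\|g_1\|^2\big)\le(1+\rho^{-2})(1+2\nu)\|x-x_\star\|^2\le2\|x-x_\star\|^2 .$$

Thus $e_2\le2e_1$, and $1+2\rho^2<13$ completes the proof. ∎

### C. Large steps followed by damping

Let $b$ be a proximal block of length $a\ge K/m$, and set

$$N=3+\lceil180\ln\Gamma\rceil,\qquad\tau=Na .$$

A *kick* is a block $(H,b^{N+1})$ with $\tau\le H\le1/(K\ell)$. If a kick exists, then $a\le1/(K\ell)$, so Lemma 2 applies.

For a kick started at $x$, let $g=\nabla f(x)$, $z=b^N(x-Hg)$ and $x'=bz$. Let $q$ and $g'$ be the gradients at $z$ and $x'$. Define

$$y=g-q,\qquad r=x-Hg-z-\tau q,\qquad w=y+r/H,$$

$$E=\tfrac12\|r\|^2+\tau\langle r,q\rangle,\qquad d=\|g\|^2-\|g'\|^2 .$$

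The quantities $r$ and $E$ are those of Lemma 3 for the block $b^N$. By definition,

$$x-z=(H+\tau)q+Hw.\tag{12}$$

**Lemma 5.** *Every kick satisfies $\|g\|\ge\|q\|\ge\|g'\|$ and*

$$\|y\|^2+\|w\|^2+\frac{\|r\|^2+E}{H^2}\le Cd.\tag{13}$$

*Moreover, for all $u$ and $t\ge0$,*

$$\Phi_u(t,x)-\Phi_u(t+H+\tau+a,\,x')\ge(t+H)\Big(\frac t2d-\frac H2\|y\|^2+\langle r,q\rangle\Big).\tag{14}$$

*Proof.* Let $z_j=b^j(x-Hg)$ and $q_j=\nabla f(z_j)$. Put

$$\xi_j=\|q_j\|^2-\|g\|^2,\qquad\delta_j=\xi_j-\xi_{j+1}\ge0 .$$

In Steps 1 and 2, fix $1\le j\le N$. There, $z,q,y,r,w,E$ are defined with $j$ in place of $N$, and $\tau$ stands for $ja\le H$. Write

$$\phi=\phi_z,\qquad s=x-z,\qquad S=\langle y,s\rangle=\phi(s)+\phi^*(y),\qquad Q_j=\|y\|^2+\|w\|^2+S/H .$$

*Step 1: bounding $E$.* Since $r=H(w-y)$, we have $\|r\|^2\le2H^2Q_j$. Inserting (12) into (8) gives

$$H\langle r,q\rangle\le\tau\phi(s)+\tfrac12\|r\|^2-H\langle r,w\rangle\le\tau S+\tfrac{H^2}2\|y\|^2\le H^2Q_j .$$

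Therefore

$$E\le2H^2Q_j.\tag{15}$$

*Step 2: bounding $w$.* Inequality (8) says that $\phi^*(r/\tau)\le E/\tau$. Hence $\phi^*(r/H)\le E/H\le2HQ_j$. Also, $\phi^*(y)\le S\le HQ_j$. With $\beta=H/(2(H+\tau))\in[\frac14,\frac12]$, Jensen's inequality gives

$$\phi^*(\beta w)\le\tfrac32HQ_j .$$

Let $v=(z_j-z_{j+1})/a$ and $e=(q-v)/2$. By (9), $\|e\|^2\le\delta_j/4$ and $\phi(-av)\le a\delta_j/2$. By (12),

$$a(\beta w+e)=\frac a{2(H+\tau)}\,s+\frac12(-av).$$

The two weights sum to at most one, so

$$\phi\big(a(\beta w+e)\big)\le\tfrac a2Q_j+\tfrac a4\delta_j .$$

Applying Lemma 2 to $\beta w$ and using $\ell H\le1/K$, we find

$$\|w\|^2\le16\Big(\frac{96}K+\frac8{\sqrt K}\Big)Q_j+36\delta_j\le\frac{Q_j}{10}+36\delta_j .$$

On the other hand, (12) gives $(H+\tau)\langle y,q\rangle=S-H\langle y,w\rangle$. Thus

$$-\xi_j=2\langle y,q\rangle+\|y\|^2\ge\frac SH-2\|y\|\|w\|+\|y\|^2\ge\frac{Q_j}2-\frac52\|w\|^2 .$$

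Combining the last two displays yields

$$\xi_j+\tfrac14Q_j\le90(\xi_j-\xi_{j+1}),\qquad1\le j\le N.\tag{16}$$

*Step 3: the gradient norm returns below its initial value.* Suppose that $\xi_N>0$. Then $\xi_1\ge\dots\ge\xi_N>0$. By (16), we have $\delta_1\ge\xi_1/90$ and $\xi_{j+1}\le\frac{89}{90}\xi_j$, and consequently

$$Q_{N-1}\le360\,\xi_{N-1}\le360\,e^{-(N-2)/90}\xi_1 .$$

Now telescope (10) over the first $N-1\ge2$ copies of $b$, with $u=z_{N-1}$. This shows that the quantity $E$ for $j=N-1$ is at least $a^2\delta_1/2$. By (15),

$$Q_{N-1}\ge\frac{a^2\xi_1}{360H^2}.$$

Since $H/a\le\Gamma/K^2$, the two bounds imply $e^{(N-2)/90}\le(360H/a)^2\le\Gamma^2$. This contradicts the choice of $N$.

Hence $\xi_N\le0$, which gives $\|g\|\ge\|q\|\ge\|g'\|$. As $d=-\xi_N+\delta_N$, (16) gives $Q_N\le360d$. Together with Step 1, this proves (13).

*Step 4: the potential.* Return to $j=N$. By (7), and by (6) for $b^N$,

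$$\Phi_u(t,x)-\Phi_u(t+H+\tau,z)\ge(t+H)\Big(f(x)-f(z)+\frac{t-H}2\|g\|^2-\frac{t+H+2\tau}2\|q\|^2\Big).$$

Convexity gives $f(x)-f(z)\ge\langle q,\,Hg+\tau q+r\rangle$. The bracket is therefore at least

$$\tfrac t2\big(\|g\|^2-\|q\|^2\big)-\tfrac H2\|y\|^2+\langle r,q\rangle .$$

By (10), the last copy of $b$ lowers the potential by at least $(t+H)\frac t2(\|q\|^2-\|g'\|^2)$. Adding the two decreases proves (14). ∎

Two terms in (14) can be negative. The term $-\frac H2\|y\|^2$ is controlled by (13) once $t$ is a large multiple of $H$, which is the purpose of the warm-up. The term $\langle r,q\rangle$ is controlled by a subsequent kick of comparable size, which is the purpose of the cool-down.

**Lemma 6.** *Suppose a kick is immediately followed by a second kick, whose quantities carry hats. If $H/2\le\hat H\le2H$, then*

$$\langle r,q\rangle\ge-CH(d+\hat d).$$

*Proof.* Put $\bar d=d+\hat d$, $Y=q-\hat q$, $v=(z-x')/a$ and $\sigma=a+\hat H+\tau$. Then $\sigma\ge3a$ and $H/2\le\sigma\le6H$. By (12) for the second kick,

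$$z-\hat z=\sigma\hat q+aY+\zeta,\qquad\zeta=a(v-q)+\hat H\hat w .$$

By (9) and (13), $\|\zeta\|\le CH\sqrt{\bar d}$. Lemma 5 also gives $\|q\|^2-\|\hat q\|^2\le\bar d$. Since $2\langle Y,\hat q\rangle=\|q\|^2-\|\hat q\|^2-\|Y\|^2$, we obtain

$$0\le\phi_z(\hat z-z)\le\langle Y,z-\hat z\rangle\le\frac\sigma2\bar d-\frac\sigma6\|Y\|^2+\|Y\|\|\zeta\| .$$

It follows that $\|Y\|^2\le C\bar d$ and $\phi_z(\hat z-z)\le CH\bar d$.

We may therefore write $z-\hat z=\sigma q+\zeta'$, where $\zeta'=\zeta-(\sigma-a)Y$ satisfies $\|\zeta'\|\le CH\sqrt{\bar d}$. Applying (8) for $b^N$ with $s=\hat z-z$, and then (13), gives

$$-\sigma\langle r,q\rangle\le\|r\|\|\zeta'\|+\tau\phi_z(\hat z-z)+E\le CH^2\bar d .$$

Dividing by $\sigma\ge H/2$ finishes the proof. ∎

### D. Crossing the gap

**Lemma 7.** *Let $b$ be a proximal block of length $a\ge K/m$, and let $0\le\nu\le1$. There is a $\nu$-proximal block of length at least $1/(2K\ell)$ with at most*

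$$C\,\#b\,\log(2\Gamma)\,\log\big(2\min\{\Gamma,1/\nu\}\big)$$

*steps, where $1/0=\infty$. It depends only on $b,\ell,m,\nu$.*

*Proof.* If $\tau>1/(K\ell)$, take $b^N$. Otherwise, take the ramp of Definition 2 with

$$M=\lceil N/\gamma\rceil,\qquad H_0=\max\{\tau,\ c_0\nu/\ell\},$$

and with $n$ the largest integer such that $H_0(1+\gamma)^n\le1/(K\ell)$. The absolute constants $\gamma\le1$ and $c_0\le1/K$ are chosen below, in that order.

The length $A$ of the ramp satisfies $1/(2K\ell)\le H_n\le A\le C/\ell$. Also, $n+1\le C\log(2\min\{\Gamma,1/\nu\})$, which gives the stated number of steps.

It remains to prove (6). Start the ramp at $x$. Index the quantities of kick $i$ by $i$, and let $t_i$ be the total length before that kick. The initial block $b^M$ is proximal, so it suffices to bound the total decrease $\mathcal D$ of $\Phi_u$ over the kicks.

By Lemmas 5 and 6, there is an absolute constant $C_1\ge1$, independent of $\gamma$, such that kick $i<2n$ lowers $\Phi_u$ by at least

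$$(t_i+H_i)\Big(\frac{t_i}2d_i-C_1H_i(d_i+d_{i+1})\Big).\tag{17}$$

Set $d_{2n+1}=0$. Then (17) also holds for the last kick, after adding the term $(t_{2n}+H_0)\langle r_{2n},q_{2n}\rangle$.

If $H_0=\tau$, this extra term can be absorbed into $C_1$. Indeed, $E_{2n}\ge0$ and (13) give

$$\langle r_{2n},q_{2n}\rangle\ge-\frac{\|r_{2n}\|^2}{2\tau}\ge-CH_0d_{2n}.$$

Choose $\gamma=1/(6C_1)$. We have $t_0\ge\tau/\gamma$, and $\sum_{j<i}H_j=(H_i-H_0)/\gamma$ for $i\le n$. After $i=n$, the $H_i$ decrease while the $t_i$ increase. Hence

$$\gamma t_i-H_i\ge-(H_0-\tau)\qquad\text{for all }i.$$

Since $t_i+H_i$ is increasing and $H_i\le2H_{i+1}$, the sum of the expressions (17) is at least

$$\sum_i(t_i+H_i)\,d_i\Big(\frac{t_i}2-3C_1H_i\Big)\ge-3C_1(H_0-\tau)\,A\sum_id_i.\tag{18}$$

If $H_0=\tau$, we conclude that $\mathcal D\ge0$, so the ramp is proximal. This includes the case $\nu=0$.

Suppose instead that $H_0=c_0\nu/\ell>\tau$. Let $g_0=\nabla f(b^Mx)$. By Lemma 5,

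$$\sum_id_i\le\|g_0\|^2,\qquad\|r_{2n}\|\|q_{2n}\|\le CH_0\|g_0\|^2 .$$

With (18), this gives

$$\mathcal D\ge-CAH_0\|g_0\|^2\ge-Cc_0\nu\,\|g_0\|^2/\ell^2.\tag{19}$$

To bound $g_0$, let $R=\|x-x_\star\|$, $x^j=b^jx$ and $G_j=\|\nabla f(x^j)\|^2$. Inequality (6) at $u=x_\star$ gives $\|x^j-x_\star\|\le R$ and $G_1\le R^2/a^2\le\Gamma^2\ell^2R^2$.

Apply Lemma 2 at the base point $x^j$, with $w=-\nabla f(x^j)$ and $a(w+e)=x^{j+1}-x^j$. Here $\phi^*(w)=f(x^j)-f(x_\star)\le R\sqrt{G_j}$, and (9) bounds the other two terms. We obtain

$$G_j\le64\ell R\sqrt{G_j}+6(G_j-G_{j+1}),$$

and therefore $G_j\le4096\,\ell^2R^2+12(G_j-G_{j+1})$. Equivalently,

$$G_{j+1}-4096\,\ell^2R^2\le\tfrac{11}{12}\big(G_j-4096\,\ell^2R^2\big).$$

Since $M-1\ge24\ln\Gamma$, it follows that $\|g_0\|^2=G_M\le4097\,\ell^2R^2$. For $c_0$ small enough, (19) now gives $\mathcal D\ge-\nu R^2$, as required. ∎

### E. Proofs of Theorems 1 and 2

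We use two simple facts.

First, $j$ doublings multiply the length of a block by $\rho^j$ and its number of steps by at most $2^{j+1}$. Increasing the length by a factor $\lambda\ge1$ therefore costs a factor of at most $4\lambda^\alpha$ in steps.

Second, a $\frac14$-proximal block $B$ of length $A\ge2/\mu$ halves the distance to $x_\star$. Indeed, (6) at $u=x_\star$ and strong convexity give

$$(1+A\mu+A^2\mu^2)\,\|Bx-x_\star\|^2\le\tfrac32\|x-x_\star\|^2 .$$

*Proof of Theorem 1.* Set

$$j_+=\lceil\log_\rho(K\kappa_+)\rceil,\qquad j_-=\lceil\log_\rho(4K\kappa_-)\rceil,\qquad\nu=13^{-j_-}/4 .$$

By Lemmas 3 and 4, the block $b=\mathsf J^{j_+}(1/L)$ is proximal. Its length is at least $K/m$, and $\#b\le C\kappa_+^\alpha$.

Lemma 7 turns $b$ into a $\nu$-proximal block of length at least $1/(2K\ell)$. Because $\log(1/\nu)\le C\log(2\kappa_-)$, this block has at most

$$C\kappa_+^\alpha\log(2\Gamma)\log\big(2\min\{\Gamma,\kappa_-\}\big)$$

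steps.

By Lemma 4, a further $j_-$ doublings produce a $\frac14$-proximal block of length at least $2/\mu$. They multiply the number of steps by at most $C\kappa_-^\alpha$, which gives (2). The resulting block halves the distance from every starting point, so it can be repeated. ∎

*Proof of Theorem 2.* Begin with the single step $1/L_k$, and process the clusters in the order $i=k,\dots,1$.

Suppose we have a proximal block of length at least $1/(2KL_i)$. Doubling raises its length to at least $K/\mu_i$, at the cost of a factor $C\kappa_i^\alpha$ in steps. If $i>1$, apply Lemma 7 to the gap $(L_{i-1},\mu_i)$ with $\nu=0$. This gives a proximal block of length at least $1/(2KL_{i-1})$, at the cost of a factor $C\log^2(2\Gamma_{i-1})$.

The final block is proximal and has length at least $K/\mu_1\ge2/\mu_1$. It therefore halves the distance. ∎

### F. Proof of Proposition 1

We use two earlier results.

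1. Jeong and Hong [11] prove the following for condition number $\kappa\ge2$ and $0<\varepsilon\le1/2$. A predetermined schedule that guarantees $\min_{i\le t}\|x_i-x_\star\|^2\le\varepsilon\|x_0-x_\star\|^2$ on all smooth strongly convex functions must have $t\ge c\kappa^\alpha\log\varepsilon^{-1}$.

2. Kelner et al. [4, Thm. 1.7] consider sums of two functions on orthogonal subspaces, with curvature in $[\mu,\ell]$ and $[m,L]$ respectively, where $\kappa_\pm\ge2$ and $\Gamma>1$. For every deterministic first-order method and every $t$, there is such a function on which each of the first $t$ gradient norms is at least
$$\exp\Big(-\frac{8t}{0.03\sqrt{\kappa_+\kappa_-}\,\log(16\Gamma)}\Big)$$
times the initial one.

Mollification preserves curvature bounds and separability, and the mollified gradients converge uniformly. The assumed halving property therefore extends to the functions in these results, even if they are not $C^2$.

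Applying the first result to each cluster gives $T\ge c\kappa_\pm^\alpha$. If $\Gamma=1$, applying it to $[\mu,L]$ also gives the third bound.

If $\Gamma>1$, repeat the block $j$ times. The gradient norm then falls to at most $\kappa2^{-j}$ times its initial value. Comparing with the second result as $j\to\infty$ gives $T\ge c\sqrt{\kappa_+\kappa_-}\log(2\Gamma)$. ∎

## IV. Conclusions

A gap in the Hessian eigenvalues is enough for a cyclical learning rate to super-converge. No fixed subspace or cross-smoothness bound is needed, and each cluster contributes the optimal silver exponent. This answers the questions of [1] about cross-smoothness and about spectra with several clusters. The ramp used in the proof resembles the warm-up and annealing phases of the one-cycle policy in [2].

Our guarantees assume exact gradients, known cluster endpoints and a gap on all of $\mathbb R^p$. The constants are large and have not been optimized. It remains open whether the last logarithm in (2) can be removed, and whether $(\kappa_+\kappa_-)^\alpha\log(2\Gamma)$ is a lower bound for all parameter values.
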